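# Smoothing the $L^\infty$ Cost in Optimal Control: The Trade-off Between Dimension, Stiffness and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A control problem that combines an integral reward with a peak ($L^\infty$) cost becomes a standard problem once the peak is replaced by the terminal value of an auxiliary Lipschitz ODE. Dhiman, Kavitha and Hemachandra recently obtained error $\delta$ in this way, using one auxiliary state and a Lipschitz constant of order $1/\delta$. We study how far this can be improved.

Consider any approximation with $m$ auxiliary states and no additional controls. Let $\Lambda\ge1$ bound the Lipschitz constant of its dynamics in these states (the stiffness), and let $\Gamma\ge1$ bound its input and readout Lipschitz constants (the gain). Assume that the monitored output has relative degree $r$ and can be held at its peak on some interval, with control authority to spare. We prove that the worst-case error is at least a constant times $[m(\Lambda+\log(m\Gamma))]^{-r}$. For suitable rewards, which depend on the approximation, its optimal controls lose the same amount.

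We then construct approximations with error $O((m\Lambda)^{-r})$ and polynomial gain. More generally, the lower bound is attained up to a constant factor once $\Gamma$ exceeds a fixed power of $2m\Lambda$, provided that either $\Gamma\le e^\Lambda$ or $m$ exceeds a fixed multiple of $\log\log\Gamma$. An example shows that this proviso cannot be omitted.

Under these assumptions, the known smoothing has the best order for its resources when $r=1$. When $r\ge2$ it remains of first order, while a different one-state smoothing with stiffness $1/\delta$ has error $O(\delta^r)$.

## I. Introduction

In queueing, inventory and epidemic control, a policy is judged both by what it accumulates and by the highest level that some quantity reaches. For a system $\dot x=f(t,x,u)$ on $T=[0,t_1]$, this leads to maximizing

$$
J(u)=\int_0^{t_1}L(t,x(t),u(t))\,dt+\Psi(x(t_1))-M(u),\qquad M(u):=\max_{t\in T}\ell(t),\tag{1}
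$$

where $\ell(t):=L_{mx}(t,x(t))$ is the monitored output. Peak costs have a well-developed viscosity theory (see, e.g., [2]), but most numerical tools expect integral and terminal costs.

One remedy is to enlarge the state. Dhiman, Kavitha and Hemachandra [1] replace $M(u)$ by $y(t_1)$, where

$$
\dot y=(\dot\ell)^+\,\psi_\delta(\ell-y),\qquad y(0)=\ell(0),\tag{2}
$$

and $\psi_\delta$ rises from $0$ to $1$ on $[-\delta,0]$. They show that the error is at most $\delta$ for every control [1, Theorem 3(ii)], and use this to obtain nearly optimal controls for (1). Another choice is the LogIntExp functional $k^{-1}\log\int_T e^{k\ell}dt$ (see [4]), whose error is $O(k^{-1}\log k)$ for Lipschitz outputs.

Both pay for accuracy. Equation (2) has a Lipschitz constant of order $1/\delta$ in $y$, and LogIntExp handles numbers of exponential range. One may hope that a better equation, or several equations, would avoid these costs. To decide this, we measure an approximation by its number of states $m$, its stiffness $\Lambda$ and its gain $\Gamma$ (Definition 1).

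Our first contribution is a lower bound for all such approximations. Suppose that the output has relative degree $r$ and admits a plateau around which it can be steered (Assumptions A.1–A.3). Then the error is at least

$$
c\,[m(\Lambda+\log(m\Gamma))]^{-r}.
$$

No guarantee of near-optimality that holds for all rewards can be better (Theorem 1).

Our second contribution consists of matching constructions. One state that anticipates the peak achieves $O(\Lambda^{-r})$ (Theorem 2). A multiscale memory with $m$ states achieves $O((m\Lambda)^{-r})$, with polynomial gain and no logarithmic loss. If $m$ is at least a constant multiple of $\log\log\Gamma$, and $\Gamma$ exceeds a fixed power of $2m$, then $\log\Gamma$ can take the place of the stiffness (Theorem 3). Corollary 1 states the resulting optimal order.

### Connection to reversible automata and entropy bounds

The running maximum is a single number, so there is little to remember. The difficulty lies in forgetting: a new record erases the previous one, whereas a Lipschitz flow is invertible and can merge histories only at a limited rate.

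We borrow the idea of comparing two words at their last differing letter from lower bounds for one-way reversible and quantum automata [5]. The packing of smooth bumps goes back to Kolmogorov and Tikhomirov [6]. The product of dimension and Lipschitz constant is a familiar upper bound on entropy (see, e.g., [7]). Recent entropy bounds for recurrent models count the systems to be represented [8], or the states that must remain distinguishable [9]. Here we count histories that need not be distinguished at all. We are not aware of an earlier lower bound of this kind for the peak cost.

The constructions also have familiar ingredients. The equation $\dot y=\Lambda(\ell-y)^+$ is the classical peak detector. Predicted peaks are used for barrier functions of high relative degree [10], and dyadic summaries are used for sliding windows [11]. All the proofs below are self-contained.

### Connection to formulations with additional controls

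Molina, Rapaport and Ramírez [3] give exact Mayer reformulations of peak minimization, with constraints or a discontinuous right-hand side. They also give a convergent Lipschitz approximation that uses an additional control.

Our lower bound concerns auxiliary states that only observe the plant, as in (2), and this restriction matters. If a level $\theta$ may be chosen in advance, the classical penalty $\min_\theta\{\theta+\Gamma\int_T(\ell-\theta)^+dt\}$ approximates the peak of a Lipschitz output within $O(1/\Gamma)$.

Section II describes the model and Section III proves the lower bound. Section IV gives the constructions, Section V applies the results to queues, and Section VI concludes. The longer proofs are in the Appendix.

### Notation

We write $a^+=\max\{a,0\}$, $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. For a given control, $t^*$ is a time at which $\ell(t^*)=M$. The positive constants $c,C$ may change from line to line. They depend only on the plant and on the data in the assumptions, and never on $m$, $\Lambda$, $\Gamma$ or the rewards. Lipschitz conditions are uniform in $t$.

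## II. Model description

Let $U$ be a compact subset of a Euclidean space, and let $\mathcal U$ be the set of measurable controls $u:T\to U$. The plant is

$$
\dot x=f(t,x,u),\qquad x(0)=x_0\in\mathbb R^n .
$$

### A. Assumptions

**A.1** *The function $f$ is continuous, satisfies $|f(t,x,u)|\le K_f(1+|x|)$, and is Lipschitz in $(x,u)$ on bounded sets.*

All trajectories then lie in a closed ball $X$, which we fix.

**A.2** *For some integer $r\ge1$, there are continuous functions $\Delta_0=L_{mx},\Delta_1,\dots,\Delta_r$ on $T\times X\times U$, Lipschitz in $(x,u)$, of which only $\Delta_r$ may depend on $u$. Along every trajectory, and for each $k<r$, $\Delta_k$ is absolutely continuous with derivative $\Delta_{k+1}$.*

Thus $\ell^{(k)}=\Delta_k$ along trajectories. We set $K:=\max|\Delta_r|$. The last assumption is used only for lower bounds.

**A.3** *There are a continuous control $\bar u$, with trajectory $\bar x$ and output $\bar\ell$, and times $s_0<s_1$ in $T$, such that $\bar\ell=M(\bar u)$ on $[s_0,s_1]$. Further, for some $\varrho>0$ there is a continuous feedback $\kappa:[s_0,t_1]\times\mathbb R^n\times[-\varrho,\varrho]\to U$, Lipschitz in $(x,v)$, with $\kappa(t,\bar x(t),0)=\bar u(t)$ and*

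$$
\Delta_r(t,x,\kappa(t,x,v))=\bar\ell^{(r)}(t)+v\qquad\text{for } x\in X,\ |x-\bar x(t)|\le\varrho .
$$

Such a feedback exists, for example, when $U$ is an interval, $\bar u$ is interior, and $\Delta_r$ is affine in $u$ with a coefficient that does not vanish along $\bar x$. One solves the displayed equation for $u$, after projecting $x$ onto a small ball around $\bar x(t)$. The control $\bar u$ need not be optimal.

### B. Smooth approximations and their resources

As in [1], a smooth approximation means one with Lipschitz data.

**Definition 1 (Augmentation).** *Let $m\ge1$ be an integer and let $\Lambda,\Gamma\ge1$. An $(m,\Lambda,\Gamma)$-augmentation consists of a norm $\|\cdot\|$ on $\mathbb R^m$, a point $z_0$, and continuous maps $F:T\times X\times\mathbb R^m\times U\to\mathbb R^m$ and $G:X\times\mathbb R^m\to\mathbb R$ such that*

$$
\begin{aligned}
\|F(t,x,z,u)-F(t,x',z',u')\|&\le\Lambda\|z-z'\|+\Gamma(|x-x'|+|u-u'|),\\
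|G(x,z)-G(x',z')|&\le\Gamma(|x-x'|+\|z-z'\|).
\end{aligned}
$$

*It estimates the peak by $S(u):=G(x(t_1),z(t_1))$, where $\dot z=F(t,x,z,u)$ and $z(0)=z_0$. Its error is*

$$
\mathcal E:=\sup_{u\in\mathcal U}|e(u)|,\qquad e(u):=S(u)-M(u).
$$

*The infimum of $\mathcal E$ over all $(m,\Lambda,\Gamma)$-augmentations is denoted by $\mathcal E^*(m,\Lambda,\Gamma)$.*

The augmentation may be tailored to the plant, and it may vary arbitrarily fast in time. An additional running cost counts as one state. Unused states can always be added, so $\mathcal E^*$ is non-increasing in each argument.

The smooth problem maximizes $\hat J:=J-e$, which is (1) with $S$ in place of $M$. Whatever the rewards, an $\epsilon$-optimal control for $\hat J$ is $(\epsilon+2\mathcal E)$-optimal for $J$.

In (2), $\psi_\delta(s)=\phi(1+s/\delta)$ on $[-\delta,0]$, and $\psi_\delta$ equals $0$ to the left of this interval and $1$ to the right. Here $\phi$ is increasing and $K_\phi$-Lipschitz, with $\phi(0)=0$ and $\phi(1)=1$. For $\delta\le1$, this is a $(1,CK_\phi/\delta,CK_\phi/\delta)$-augmentation. For $k\ge1$, LogIntExp is a $(1,1,e^{Ck})$-augmentation, once the logarithm is truncated below the attainable values.

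## III. Lower bounds

**Theorem 1 (Limit of smooth approximation).** *Assume A.1–A.3. There is $c>0$ such that, with*

$$
\epsilon_*:=c\,[m(\Lambda+\log(m\Gamma))]^{-r},
$$

*the following hold for every $(m,\Lambda,\Gamma)$-augmentation.*

*(i) Its error satisfies $\mathcal E\ge\epsilon_*$.*

*(ii) There are a continuous reward $L$, Lipschitz in $(x,u)$, and an affine $\Psi$, such that every $\epsilon_*$-optimal control $u$ for $\hat J$ satisfies $J(u)\le\sup J-\epsilon_*$. These rewards and their Lipschitz constants may depend on the augmentation.*

**Proof:** We prove (i) here, and (ii) in Appendix A.

**Step 1: Steering the output.** Given a continuous input $v$ with $|v|\le\varrho$, apply $\bar u$ until $s_0$ and $\kappa(t,x,v(t))$ afterwards. On $[s_0,t_1]$, the pair $\zeta=(x,z)$ solves an equation $\dot\zeta=\Phi(t,\zeta,v)$. In the norm $|\zeta|_*:=|x|+\|z\|/\Gamma$, the map $G$ is $\Gamma^2$-Lipschitz, and

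$$
|\Phi(t,\zeta,v)-\Phi(t,\zeta',v')|_*\le(\Lambda+C_1)|\zeta-\zeta'|_*+C_1|v-v'|,
$$

where $C_1$ depends only on $f$, $X$ and $\kappa$.

Put $\Theta:=e^{(\Lambda+C_1)t_1}$. By Grönwall's inequality, every terminal state $\zeta(t_1)$ lies within $C\Theta$ of the one produced by $v=0$. Applying the inequality forwards and backwards in time also gives

$$
\Theta^{-1}|\zeta(\tau)-\zeta'(\tau)|_*\le|\zeta(t_1)-\zeta'(t_1)|_*\le\Theta\,|\zeta(\tau)-\zeta'(\tau)|_*\quad\text{if } v=v'\text{ on }[\tau,t_1].\tag{3}
$$

The $x$-equation does not involve $z$. Hence there is $v_0\in(0,\varrho]$, independent of the augmentation, such that $|v|\le v_0$ implies $|x-\bar x|\le\varrho$.

Call a smooth function $g\ge0$ a *profile* if it vanishes on $(-\infty,s_0]$, is constant on $[s_1,\infty)$, and satisfies $|g^{(r)}|\le v_0$. By A.2 and A.3, the input $v=g^{(r)}$ produces a continuous control with

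$$
\ell=\bar\ell+g,\qquad M=M(\bar u)+\max g.\tag{4}
$$

**Step 2: Encoding words.** Fix a smooth non-decreasing function $\chi$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and equals $1$ on $[1,\infty)$. For an integer $N\ge1$, put

$$
d:=\frac{s_1-s_0}{2N},\qquad \tau_i:=s_0+2id,\qquad a:=\frac{v_0d^r}{2\sup|\chi^{(r)}|}=c_1N^{-r}.
$$

To a word $b\in\{0,1\}^k$, where $1\le k\le N$, associate the profile

$$
g_b(t):=a\sum_{i=1}^k\Big[(1+b_i)\,\chi\Big(\frac{t-\tau_{i-1}}d\Big)-b_i\,\chi\Big(\frac{t-\tau_{i-1}}d-1\Big)\Big],
$$

and let $u_b$ be the resulting control. On $[\tau_{i-1},\tau_i]$, the profile rises from $(i-1)a$ to $(i+b_i)a$ and ends at $ia$. The input $v$ on this interval depends only on $b_i$, and $v=0$ after $\tau_k$. By (4),

$$
M(u_b)=M(\bar u)+(k+b_k)a.\tag{5}
$$

Thus, among words of a given length, the peak depends only on the last letter.

**Step 3: The auxiliary state retains every letter.** Suppose that

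$$
|e(u_b)-e(\bar u)|\le a/4\quad\text{for all words } b \text{ of lengths } 1,\dots,N.\tag{6}
$$

Take two distinct words of length $N$, and let $k$ be the last position at which they differ. By (5) and (6), their prefixes of length $k$ give values of $S$ that differ by at least $a/2$. The terminal states of these prefixes are therefore at least $a/(2\Gamma^2)$ apart.

Both prefixes use $v=0$ after $\tau_k$. By the right inequality in (3), their states at $\tau_k$ are at least $a/(2\Gamma^2\Theta)$ apart. These are also the states of the full words at $\tau_k$, and the full words use a common input after $\tau_k$. By the left inequality in (3), the terminal states of the full words are at least $a/(2\Gamma^2\Theta^2)$ apart.

**Step 4: Counting.** We have found $2^N$ points with this separation in a ball of radius $C\Theta$ in an $(n+m)$-dimensional normed space. Comparing volumes gives

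$$
2^N\le\big(1+C\Gamma^2\Theta^3N^r\big)^{n+m},\quad\text{and so}\quad N\le C_2\,m\,(\Lambda+\log\Gamma+\log N).\tag{7}
$$

Let $Q:=m(\Lambda+\log(m\Gamma))\ge m$. Choose $N=\lceil\gamma Q\rceil\le2\gamma Q$, with $\gamma\ge1$. Then

$$
m\log N\le m\log m+m\log(2\gamma)+m\log(Q/m)\le m\log m+Q(1+\log2\gamma).
$$

Now (7) implies $\gamma\le C_2(2+\log2\gamma)$, which is false for a sufficiently large constant $\gamma$. For this $N$, condition (6) fails. Choosing $c=c_1(2\gamma)^{-r}/16$, we obtain a word $b$ with

$$
|e(u_b)-e(\bar u)|>a/4\ge4\epsilon_*.\tag{8}
$$

This proves (i). $\square$

## IV. Approximations that attain the bound

### A. One auxiliary state

By A.2, the Taylor polynomial

$$
P_t(s):=\sum_{k<r}\Delta_k(t,x)\frac{(s-t)^k}{k!}
$$

is determined by the current time and state. Along a trajectory, $|\ell(s)-P_t(s)|\le K|s-t|^r/r!$. Define

$$
q(t,x):=\max_{s\in T}\Big\{P_t(s)-\frac{K|s-t|^r}{r!}\Big\}.
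$$

This is a level that the output has already reached or can no longer avoid. The function $q$ is continuous, and Lipschitz in $x$. Taking $s=t^*$ for the lower estimate, we obtain

$$
M-\frac{2K|t-t^*|^r}{r!}\le q(t,x(t))\le M.\tag{9}
$$

Because future times $s$ are included, a peak detector driven by $q$ starts moving towards the next record before that record is set.

**Theorem 2 (Order $r$ with one state).** *Assume A.1–A.2 and let $\Lambda\ge1$. The equations*

$$
\dot y=\Lambda\,(q(t,x)-y)^+,\qquad y(0)=q(0,x_0),\qquad S=y(t_1),
$$

*define a $(1,\Lambda,C\Lambda)$-augmentation, and $0\le M(u)-S(u)\le2K\Lambda^{-r}$ for every $u\in\mathcal U$.*

**Proof:** The Lipschitz bounds are immediate. Since $q\le M$, we have $y\le M$. From $\dot y\ge\Lambda(q-y)$, (9), and an integration by parts,

$$
\begin{aligned}
M-y(t^*)&\le\frac{2K}{r!}\Big[e^{-\Lambda t^*}(t^*)^r+\int_0^{t^*}\Lambda e^{-\Lambda s}s^r\,ds\Big]\\
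&=\frac{2K}{(r-1)!}\int_0^{t^*}e^{-\Lambda s}s^{r-1}\,ds\le2K\Lambda^{-r}.
\end{aligned}\tag{10}
$$

Finally, $y$ is non-decreasing. $\square$

In contrast, (2) gains nothing from a higher relative degree (the proof is in Appendix D).

**Proposition 1.** *Assume A.1–A.3. For all sufficiently small $\delta$, the error of (2) satisfies $e^{-K_\phi}\delta\le\mathcal E\le\delta$.*

### B. Several auxiliary states

The additional states will keep the value of a peak available until the detector has caught up with it. They must be reused, although stiffness prevents us from clearing them quickly. The following device quantifies the residue.

Fix $\lambda>0$. A *bank* with cell length $d$ and $N$ states has cells $I_i=[id,(i+1)d)$, $i\ge0$, and *retention* $R=Nd$. For a bounded measurable input $g$ on $T$, its states solve

$$
\dot z_k=-\lambda z_k+\frac{g(t)}d\sum_{i\equiv k\ (\mathrm{mod}\ N)}e^{-\lambda(t-id)}\mathbf 1_{I_i}(t),\qquad z_k(0)=0,\quad 0\le k<N.
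$$

For $t\in[id,id+R]\cap T$, the *reading* of $I_i$ is $e^{\lambda(t-id)}z_{i\bmod N}(t)$.

**Lemma 1.** *If $e^{-\lambda R}\le1/2$, the reading of $I_i$ differs from $d^{-1}\int_{I_i\cap[0,t]}g$ by at most $2e^{-\lambda R}\sup|g|$.*

**Proof:** By variation of constants, the reading equals

$$
\frac1d\int_{I_i\cap[0,t]}g+\sum_{1\le l\le i/N}e^{-\lambda lR}\,\frac1d\int_{I_{i-lN}}g .
$$

It remains to sum the geometric series. $\square$

Suppressing every residue by a power of $m$ would cost a factor $\log m$ in the number of states. We avoid this by storing moments of $\ell^{(r)}$ on dyadic cells. Fine cells are numerous but tolerate large residues, while coarse cells need small residues but are few. This gives the next lemma, which is proved in Appendix B.

**Lemma 2 (Holding the peak).** *Assume A.1–A.2. Let $\lambda\ge1/2$, let $\nu\ge0$ be an integer, and put*

$$
W:=\frac{(r+1)\log2}{\lambda},\qquad h:=2^{-\nu}W.
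$$

*There are a number $1\le A\le C2^{(r+1)\nu}$, a system with fewer than $12r2^\nu$ states,*

$$
\dot z^1=-\lambda z^1+F_1(t,x,u),\qquad \dot z^2=-\lambda z^2+F_2(t,x,z^1),
$$

*started at zero, and a function $p(t,x,z^1,z^2)$, with the following properties.*

*(a) The maps $F_1,F_2,p$ are Lipschitz with constants $\lambda A,\lambda A,A$, for the distance $|x-x'|+|u-u'|+|z-z'|_\infty$. They are bounded on bounded sets, and continuous except at finitely many times.*

*(b) Along every trajectory, $q\le p\le M+Ch^r$ on $T$, and $p\ge M-Ch^r$ on $[t^*,t^*+(\nu+2)W]\cap T$.*

The jumps in time can be removed from any augmentation built in this way. Multiply its vector field by a continuous function of $t$ with values in $[0,1]$, which vanishes near the jumps and equals $1$ outside a set of small measure. No Lipschitz constant in Definition 1 increases. By Grönwall's inequality, the change in $S$ tends to zero with that measure, uniformly in $u$. We make this adjustment without further mention.

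**Theorem 3 (Several states).** *Assume A.1–A.2. There is $C\ge1$ such that the following hold.*

*(i) For all $m\ge1$ and $\Lambda\ge1$, some $(m,\Lambda,C\Lambda m^{2r+2})$-augmentation has $\mathcal E\le C(m\Lambda)^{-r}$.*

*(ii) For all $\lambda\ge1$ and $m\ge C\log(2\lambda)$, some $(m,1,m^Ce^{C\lambda})$-augmentation has $\mathcal E\le C(m\lambda)^{-r}$.*

**Proof:** We prove (i) here, and (ii) in Appendix C. For $m<12r$, use Theorem 2. Otherwise, apply Lemma 2 with $\lambda=\Lambda/2$ and the largest $\nu$ such that $12r2^\nu\le m$. Then $h\le C/(m\Lambda)$. Add one state, and set

$$
\dot y=\lambda(p-y)^+,\qquad y(0)=q(0,x_0),\qquad S=\max\{y(t_1),p(t_1)\},
$$

where $p$ is evaluated along the trajectory. By Lemma 2(b), $S\le M+Ch^r$.

If $t_1\le t^*+\nu W$, the same lemma gives $S\ge M-Ch^r$. Otherwise, note that $\dot y\ge\lambda(q-y)$, so the calculation (10) gives $M-y(t^*)\le2K\lambda^{-r}$. On $[t^*,t^*+\nu W]$ we have $\dot y\ge\lambda(M-Ch^r-y)$. Since $y$ is non-decreasing and $e^{-\lambda\nu W}=2^{-(r+1)\nu}$,

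$$
M-y(t_1)\le Ch^r+2K\lambda^{-r}2^{-(r+1)\nu}\le(C+2K)h^r .
$$

Finally, use the norm $\max\{|z^1|_\infty,\ A^{-1}|z^2|_\infty,\ A^{-2}|y|\}$. In each of the three layers, the dependence on its own state contributes at most $\lambda$ to the stiffness. By Lemma 2(a), so does the dependence on earlier layers. The stiffness is therefore at most $2\lambda=\Lambda$, and the gain is at most $\max\{\lambda A,A^2\}\le C\Lambda m^{2r+2}$. $\square$

### C. The optimal order

**Corollary 1 (Dimension, stiffness and gain).** *Assume A.1–A.3. There is a constant $C_0$ with the following property. Suppose that $\Gamma\ge(2m\Lambda)^{C_0}$, and that either $\Gamma\le e^\Lambda$ or $m\ge C_0\log\log\Gamma$. Then*

$$
c\,[m(\Lambda+\log\Gamma)]^{-r}\le\mathcal E^*(m,\Lambda,\Gamma)\le C\,[m(\Lambda+\log\Gamma)]^{-r}.
$$

**Proof:** Take $C_0$ large. The lower bound follows from Theorem 1, because $\log(m\Gamma)\le2\log\Gamma$. If $\Gamma\le e^\Lambda$, the upper bound follows from Theorem 3(i).

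Otherwise, let $C$ be the constant of Theorem 3 and put $\lambda=(\log\Gamma)/(2C)$. Then $\lambda\ge1$, $m\ge C\log(2\lambda)$ and $m^Ce^{C\lambda}\le\Gamma$. Theorem 3(ii) gives the upper bound, since $\log\Gamma>\Lambda$. $\square$

The alternative in this corollary cannot be omitted. For $r\ge2$, one non-stiff state cannot use a large gain efficiently, as the next result shows (the proof is in Appendix D).

**Proposition 2.** *Consider the chain of integrators $\ell^{(r)}=u\in[-1,1]$, with $x=(\ell,\dots,\ell^{(r-1)})$ and $x_0=0$. It satisfies A.1–A.3, and $\mathcal E^*(1,1,\Gamma)\ge c/\log(2\Gamma)$ for all $\Gamma\ge1$.*

## V. Queueing control: approximating peak occupancy

The fluid queue of [1] is

$$
\dot x=\alpha(t)-(\alpha(t)+x)u,\qquad u\in[0,u_{\max}],\qquad L_{mx}=x,
$$

with a positive Lipschitz arrival rate $\alpha$. Suppose that $x_0\ge0$ and that $\alpha<u_{\max}(\alpha+x_0)$ on $T$, so that the server can hold the initial occupancy with capacity to spare. Then A.1–A.3 hold with $r=1$ and $\bar u=\alpha/(\alpha+x_0)$.

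Fix $m$ and let $\delta\to0$. By Theorem 1, every augmentation with stiffness $O(1/\delta)$ has error at least of order $\delta$, even if its gain is $e^{O(1/\delta)}$. Thus the error bound of [1] has the best possible order for this queue. By Corollary 1, using $m$ states at the same stiffness and polynomial gain divides the best error by a factor of order $m$.

Suppose instead that the service rate $\mu$ can change only at bounded speed:

$$
\dot x=\alpha(t)-\mu,\qquad \dot\mu=u\in[-u_{\max},u_{\max}],\qquad \mu(0)=\alpha(0),
$$

where $\alpha$ is continuously differentiable and $|\dot\alpha|<u_{\max}$. Now A.1–A.3 hold with $r=2$, $\bar u=\dot\alpha$ and $K\le2u_{\max}$. By Proposition 1, the error of (2) is still of order $\delta$. The detector of Theorem 2, with $\Lambda=1/\delta$, has error at most $4u_{\max}\delta^2$. By Theorem 1, this order is optimal for its resources.

## VI. Conclusions

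For outputs of relative degree $r$ that admit a steerable plateau, the accuracy of a Lipschitz state augmentation is limited by the rate at which it can discard old records. In the range of Corollary 1, the best error is of order $[m(\Lambda+\log\Gamma)]^{-r}$. Dimension and stiffness are then interchangeable, while the gain enters only through its logarithm. The smoothing of [1] has optimal order for $r=1$, and anticipation improves it for every $r\ge2$.

### Future work

We have not determined the optimal order when the gain is below the polynomial threshold, or when $\Gamma>e^\Lambda$ and $m<C_0\log\log\Gamma$. Proposition 2 shows that a different law holds in part of the latter range. Also, Theorem 1(ii) concerns guarantees that are uniform over rewards, and it does not exclude faster convergence for one fixed reward.

## Appendix

### A. Proof of Theorem 1(ii)

Label the two controls in (8) as $u^1,u^2$, so that

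$$
\eta:=e(u^1)-e(u^2)>4\epsilon_* .
$$

Both are continuous, and they agree on $[0,s_0]$. Their trajectories $x^1,x^2$ differ at every time in $(s_0,t_1]$, because $g_b>0$ there. In particular, we can choose an affine $\Psi$ with

$$
\Psi(x^1(t_1))-M(u^1)=\Psi(x^2(t_1))-M(u^2)+\eta/2 .
$$

Define

$$
\pi(t,x,u):=\min_{i=1,2}\{|x-x^i(t)|+|u-u^i(t)|\},
$$

and let $J_k,\hat J_k$ be the objectives for the running reward $L=-k\pi$. Their values at $u^i$ do not depend on $k$, and we denote them by $J^i,\hat J^i$. By construction,

$$
J^1=J^2+\eta/2,\qquad \hat J^1=\hat J^2-\eta/2 .
$$

It suffices to show that, for large $k$, every $(\eta/4)$-optimal control for $\hat J_k$ satisfies $J_k\le J^1-\eta/4$. If this fails, there are controls $u_k$, along a sequence $k\to\infty$, with

$$
\hat J_k(u_k)\ge\hat J^2-\eta/4,\qquad J_k(u_k)>J^1-\eta/4.\tag{11}
$$

Let $x_k$ be their trajectories. Since $\Psi(x(t_1))-M$ is bounded, the second inequality forces $\int_T\pi(t,x_k,u_k)\,dt\to0$. Pass to a subsequence along which the integrand tends to zero almost everywhere and, by the Arzelà–Ascoli theorem, $x_k$ converges uniformly to some $x$.

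Then $x(t)\in\{x^1(t),x^2(t)\}$ for all $t$. As $(s_0,t_1]$ is connected, $x=x^i$ throughout for a single index $i$. At each $t>s_0$, the other branch of the minimum in $\pi$ stays away from zero. Hence $u_k\to u^i$ almost everywhere, and therefore in $L^1$.

By Grönwall's inequality, $x(t_1)$, $M$ and $S$ are continuous in $u$ for the $L^1$ norm. Since $\pi\ge0$, we obtain $\limsup J_k(u_k)\le J^i$ and $\limsup\hat J_k(u_k)\le\hat J^i$. For $i=1$ this contradicts the first inequality in (11), and for $i=2$ it contradicts the second. $\square$

### B. Proof of Lemma 2

Write $w=\ell^{(r)}=\Delta_r(t,x,u)$, and note that $1/\lambda\le W\le C$. Along a trajectory, $\partial_tP_t(s)=w(t)(s-t)^{r-1}/(r-1)!$. Hence

$$
P_\tau(s)=P_t(s)-\int_\tau^t\frac{(s-\sigma)^{r-1}}{(r-1)!}\,w(\sigma)\,d\sigma,\qquad P_s(s)=\ell(s).\tag{12}
$$

**Step 1: The first layer.** For each level $j=0,\dots,\nu$, use $r$ banks with cell length $d_j=2^jh$ and $(j+3)2^{\nu-j}$ states each. Their inputs are $\{t/d_j\}^k\,w(t)$, $0\le k<r$, where $\{\cdot\}$ is the fractional part. Their retention is $R_j=(j+3)W$, and

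$$
\rho_j:=e^{-\lambda R_j}=2^{-(r+1)(j+3)} .
$$

These states form $z^1$. There are at most $8r2^\nu$ of them, since $\sum_{j\ge0}(j+3)2^{-j}=8$.

Let $I=[\tau,\tau+d_j)$ be a cell of level $j$, and suppose that $s\le\tau\le t\le\tau+R_j$. For $\sigma\in I$,

$$
(\sigma-s)^{r-1}=\sum_{k<r}\binom{r-1}k(\tau-s)^{r-1-k}d_j^k\,\{\sigma/d_j\}^k .
$$

The coefficients are non-negative and sum to $(\tau+d_j-s)^{r-1}$. By Lemma 1, a linear combination of readings therefore estimates the contribution of $I\cap[0,t]$ to the integral in (12), with error at most

$$
2K\rho_j\,d_j\,(\tau+d_j-s)^{r-1}.\tag{13}
$$

If $t-s\le(\nu+3)W$, at most $\nu+4$ cells of level $\nu$ start in $[s,t]$, and all of them can be read at time $t$. Their errors (13) sum to at most

$$
2K\rho_\nu(\nu+4)^rW^r\le2K(\nu+4)^r2^{-\nu}h^r\le Ch^r.\tag{14}
$$

**Step 2: Recent values of the output.** Let $s,t\in T$ with $0\le t-s\le2W$, and put $\sigma_j=d_j\lceil s/d_j\rceil$. Split $[s,\infty)$ into $[s,\sigma_0)$, the intervals $[\sigma_j,\sigma_{j+1})$ for $j<\nu$, and $[\sigma_\nu,\infty)$. In (12), with lower limit $s$, we treat their intersections with $[0,t]$ as follows.

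- Discard the first interval. This costs at most $Kh^r$.
- Each $[\sigma_j,\sigma_{j+1})$ is empty or is one cell of level $j$, and $\sigma_{j+1}-s<2d_j$. If it is a cell starting by time $t$, it can be read, because $R_j\ge3W$. By (13), its error is at most $K\rho_j(2d_j)^r\le K2^{-j}h^r$.
- The last interval is a union of cells of level $\nu$, and (14) applies.

We obtain an estimate $\hat\ell_t(s)$, computed from $(t,x(t),z^1(t))$, with

$$
|\hat\ell_t(s)-\ell(s)|\le Ch^r.\tag{15}
$$

**Step 3: The second layer.** For a block $B=[\tau,\tau+W]\subset T$, where $\tau$ is a multiple of $W$, write

$$
\max_B\ell=\beta_B+\omega_B,\qquad \beta_B:=\max_{s\in B}P_{\tau+W}(s).
$$

Taylor's theorem gives $|\omega_B|\le KW^r$.

For $\tau+W\le t\le\tau+(\nu+3)W$, formula (12) expresses $P_{\tau+W}(s)$ using only cells of level $\nu$. By (14), we obtain an estimate $\hat\beta_B(t)$ within $Ch^r$ of $\beta_B$.

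On $[\tau+W,\tau+2W)\cap T$, define

$$
\hat\omega(t):=\sup_{s\in B}\hat\ell_t(s)-\hat\beta_B(t),
$$

and set $\hat\omega=0$ on $[0,W)$. By (15), $|\hat\omega(t)-\omega_B|\le Ch^r$ on the former interval. In particular, $|\hat\omega|\le CW^r$ on $T$.

Feed $\hat\omega$ to a bank with cell length $W$ and $\nu+3$ states. These states form $z^2$, and the total is at most $8r2^\nu+\nu+3<12r2^\nu$. The reading error of this bank is at most $C\rho_\nu W^r\le Ch^r$.

For $\tau+2W\le t\le\tau+(\nu+3)W$, let $\hat M_B(t)$ be the sum of $\hat\beta_B(t)$ and the reading of the cell $[\tau+W,\tau+2W)$. Then

$$
|\hat M_B(t)-\max_B\ell|\le Ch^r.\tag{16}
$$

**Step 4: The function $p$.** Let $p$ be the supremum of $q(t,x)$, the values $\hat\ell_t(s)$ for $s\in[t-2W,t]\cap T$, and those $\hat M_B(t)$ that are defined at time $t$. By (9), (15) and (16), we have $q\le p\le M+Ch^r$.

If $0\le t-t^*\le2W$, then (15) gives $p\ge M-Ch^r$. If $2W<t-t^*\le(\nu+2)W$, then (16) applies to a block containing $t^*$ and gives the same bound. This proves (b).

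For (a), each estimate of (12) is $P_t(s)$ minus a linear combination of readings. The cells used are disjoint and lie in $[s,t+W]$, so the absolute values of the coefficients sum to at most $(t_1+W)^r\le C$. A reading multiplies a state by at most $e^{\lambda R_\nu}=2^{(r+1)(\nu+3)}$. Suprema preserve Lipschitz bounds, so $\hat\omega$ and $p$ are $C2^{(r+1)\nu}$-Lipschitz. The bounds for $F_1$ and $F_2$ follow from $1/h\le2^\nu\lambda$ and $1/W\le\lambda$.

Finally, between consecutive multiples of $h$, each supremum involves finitely many continuous formulas, over intervals whose endpoints vary continuously with $t$. This gives the stated continuity, and boundedness follows from the coefficient bounds. $\square$

### C. Proof of Theorem 3(ii)

Take the constant in the hypothesis large enough that $m\ge24r$. Apply Lemma 2 with the largest $\nu$ such that $24r2^\nu\le m$. This uses fewer than $m/2$ states, and $h\le C/(m\lambda)$. We replace the peak detector by further banks, and then remove the damping by a change of variables.

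**Step 1: Extending the holding time.** Put $p_0=p$ and $D_0=2W$, and note that $|p_0|\le C$ along trajectories. For $l\ge1$, feed $p_{l-1}$ to a bank with cell length $D_{l-1}/2$ and $N_l$ states, where

$$
N_1=4+\lceil\log_2(m\lambda)\rceil,\qquad N_l=4\quad(l\ge2).
$$

Let $D_l$ be its retention. Then $D_l=2^{l-1}N_1W$, and

$$
\theta_l:=e^{-\lambda D_l}\le2^{-l}(m\lambda)^{-r}.
$$

Let $p_l(t)$ be the maximum of $p_{l-1}(t)$ and the available readings of those cells of this bank that have ended by time $t$.

By Lemma 1, $\sup|p_l|\le(1+2\theta_l)\sup|p_{l-1}|$. All the $p_l$ are therefore bounded by one constant, and bank $l$ adds an error of at most $C\theta_l$.

The interval $[t^*,t^*+D_{l-1}]$ contains a full cell of bank $l$. At every $t\in(t^*+D_{l-1},t^*+D_l]\cap T$, this cell has ended and can be read. Since $\sum_l\theta_l\le(m\lambda)^{-r}$, induction gives

$$
p_l\le M+C(m\lambda)^{-r}\ \text{ on } T,\qquad p_l\ge M-C(m\lambda)^{-r}\ \text{ on }[t^*,t^*+D_l]\cap T .
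$$

Stop at the first $l_*\ge1$ with $D_{l_*}\ge t_1$, and set $S=p_{l_*}(t_1)$. This has the required error. Since $l_*\le C\log(2\lambda)$, the number of states is at most $m/2+\log_2m+C\log(2\lambda)$. This is at most $m$ if the constant in the hypothesis is large enough.

**Step 2: Removing the stiffness.** The layers $z^1,\dots,z^{l_*+2}$ satisfy

$$
\dot z^k=-\lambda z^k+F_k(t,x,u,z^1,\dots,z^{k-1}).
$$

Since $N_1\ge\nu$, the function $p_l$ is $Ce^{\lambda D_{\max\{l,1\}}}$-Lipschitz. All the new cell lengths are at least $W\ge1/\lambda$. Hence $F_k$ has a Lipschitz constant

$$
1\le B_k\le C\lambda\,e^{\lambda D_{\max\{k-3,1\}}}.
$$

We have $\sum_{l=1}^{l_*}D_l\le2\max\{D_1,2t_1\}$ and $\lambda D_1\le C\log(2m\lambda)$. Therefore

$$
\log\prod_kB_k\le C\log^2(2\lambda)+C\log(2m\lambda)+C\lambda\le C'(\lambda+\log m).\tag{17}
$$

Put $\tilde z^k=e^{\lambda t}z^k$. Then

$$
\dot{\tilde z}^k=e^{\lambda t}F_k(t,x,u,e^{-\lambda t}\tilde z^1,\dots,e^{-\lambda t}\tilde z^{k-1}).
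$$

The right-hand side does not involve $\tilde z^k$, and it is still $B_k$-Lipschitz in the earlier layers. In the norm $\max_k|\tilde z^k|_\infty/(B_1\cdots B_k)$, the stiffness is thus at most $1$.

In this norm, the vector field is $e^{\lambda t_1}$-Lipschitz in $(x,u)$, and the readout has Lipschitz constant at most $Ce^{\lambda D_{l_*}}\prod_kB_k$. By (17), the gain is at most $m^Ce^{C\lambda}$. $\square$

### D. Proofs of Propositions 1 and 2

**Proposition 1.** The upper bound is due to [1], and we include a short argument. Wherever $y<\ell$, we have $\dot y\ge\dot\ell$, so $y\ge\ell$ throughout. Wherever $y\ge M+\delta$, we have $\dot y=0$. As $y$ is non-decreasing, $M\le y(t_1)\le M+\delta$.

For the lower bound, fix a smooth function that rises from $0$ to $1$, returns to $0$, and rises monotonically to $1$ again, all within $[s_0,s_1]$. Extend it by constants. For small $\delta$, its multiple by $\delta$ is a profile, and (4) applies.

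At the start of the second rise, the gap $\xi=y-\ell$ is at least $\delta$. During that rise,

$$
\dot\xi=-\dot\ell\,(1-\psi_\delta(-\xi))\ge-\frac{K_\phi}\delta\,\dot\ell\,\xi .
$$

The output increases by $\delta$, so $\xi\ge e^{-K_\phi}\delta$ at the end of the rise. At that time $\ell=M$, and hence $y(t_1)\ge M+e^{-K_\phi}\delta$. $\square$

**Proposition 2.** The assumptions hold with $\bar u=0$ and $\kappa=v$. Consider a $(1,1,\Gamma)$-augmentation with error $\epsilon$, which is positive by Theorem 1. After rescaling $z$, its norm is $|\cdot|$.

Fix smooth non-negative bumps $g_1,g_2$ of height $1$, supported in the interiors of the first and second halves of $T$. For some $a_0\in(0,1]$, the output $ag_1+bg_2$ is admissible for all $a,b\in[0,a_0]$. Its peak is $\max\{a,b\}$, and $x=0$ at times $t_1/2$ and $t_1$.

Let $Z(a,b)$ be the resulting value of $z(t_1)$. This is a continuous function. If two peaks differ by at least $3\epsilon$, their values of $Z$ differ by at least $\epsilon/\Gamma$.

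We may assume that $\epsilon\le a_0/6$. Put $\gamma_k=3k\epsilon$ and $Z_k=Z(\gamma_k,0)$, for $0\le k\le a_0/(3\epsilon)$. This sequence is strictly monotone. Otherwise, $Z_{k-1}$ and $Z_{k+1}$ would lie on the same side of some $Z_k$. Suppose that $Z_{k-1}$ is the nearer one, the other case being symmetric. By the intermediate value theorem, $Z_{k-1}=Z(a,0)$ for some $a\in[\gamma_k,\gamma_{k+1}]$, which contradicts the separation above.

Set $H_k=|Z_k-Z_0|$. The image under $Z$ of the connected set $\{\max\{a,b\}=\gamma_k\}$ contains $Z_k$ and avoids $Z_{k\pm1}$, so it lies between these two points. Applying Grönwall's inequality in both directions on $[t_1/2,t_1]$ gives

$$
H_{k+1}-H_{k-1}\ge|Z(\gamma_k,\gamma_k)-Z(0,\gamma_k)|\ge e^{-t_1}H_k\ge e^{-t_1}H_{k-1}.
$$

Thus $H_k$ grows geometrically from $H_1\ge\epsilon/\Gamma$. On the other hand, Grönwall's inequality gives $H_k\le C\Gamma$. It follows that $1/\epsilon\le C\log(C\Gamma^2/\epsilon)$, and hence $1/\epsilon\le C'\log(2\Gamma)$. $\square$
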